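\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}:}
\newcommand{\pf}{\noindent\textbf{Proof}: }

\title{Strict Monotonicity of the Gaussian-Input Rate of Gauss--Markov Fading Channels without Channel Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-order Gauss--Markov Rayleigh fading channel with coherence coefficient $\alpha$ and no channel side information. Yang showed that the user information rate of an independent, identically distributed (i.i.d.) Gaussian input lies within Euler's constant of a non-decreasing function of $\alpha$, and conjectured exact monotonicity for every input. We prove that for the i.i.d. Gaussian input the rate, in the limit of long blocks, is strictly increasing on $0\leq\alpha\leq1$ at every signal to noise ratio (SNR). At least one tenth of any decrease in the channel information rate is gained by the user. The same holds for every i.i.d. circularly symmetric input whose log-amplitude is constant or has a log-concave density. For a finite block length $N$, we prove monotonicity on $\alpha^2\leq2/3$ for all independent circularly symmetric inputs, and on the whole interval for the i.i.d. Gaussian input when the SNR exceeds both $N^7$ and an absolute constant. The conjecture is false in general. It fails for an i.i.d. on-off input with $N=2$, and for a dependent circularly symmetric input with every even $N$.
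\end{abstract}

\section{Introduction}

In Shannon's theory \cite{Shannon}, the mutual information per symbol between the input and the output of an ergodic channel is a rate that random codes with the given input distribution can achieve. In wireless communications this rate depends on how fast the channel changes. Consider the discrete-time fading channel
\begin{equation}\label{channel}
Y_i=G_iX_i+Z_i,
\end{equation}
with input $X_i$, output $Y_i$, gain $G_i$ and white Gaussian noise $Z_i$. If the receiver has channel side information (CSI), the rate of an i.i.d. input does not depend on the memory of the gains. Without CSI the receiver has to learn the gains from the signal, and one expects slower fading to give a higher rate.

The two extreme cases without CSI are well studied. For independent Rayleigh gains the optimal input is discrete \cite{Abou}. For block fading, the loss relative to perfect CSI vanishes as the block grows \cite{Marzetta}. Between them lies the Gauss--Markov channel, in which adjacent gains have correlation $\alpha$. Its capacity at high SNR is known up to a vanishing term \cite{Lapidoth}, and its rate with Gaussian input is bounded in \cite{Chen}. Bounds for other stationary Rayleigh channels are given in \cite{Deng,Dorpinghaus}. In particular, \cite{Dorpinghaus} determines the output entropy rate for Gaussian input to within Euler's constant $\gamma\approx0.577$ nats.

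The closest work to ours is that of Yang \cite{Yang}. He splits the information at the receiver into a user part and a channel part, and proves that the channel part does not increase with $\alpha$. His Theorem 5 states that for an i.i.d. input the user information rate lies between two parallel non-decreasing functions of $\alpha$. For Gaussian input their distance $\Delta$ tends to $\gamma$ at high SNR. He conjectures that the user rate itself is non-decreasing in $\alpha$ for every input distribution and SNR. His bounds order two channels only if their channel information rates differ by at least $\Delta$, so they cannot compare nearby values of $\alpha$.

Exact orderings by memory are known for the Gilbert--Elliott channel \cite{Mushkin} and for finite-state Markov channels with i.i.d. input \cite{Eckford}. There the faster channel is obtained from the slower one by resetting its state at random times. Random resets of a Gauss--Markov process do not give a Gaussian process, so this method does not apply here. Interleaving does apply, but it compares $\alpha$ only with its integer powers. To our knowledge, monotonicity in $\alpha$ has remained open even for Gaussian input.

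In this paper we close the gap $\Delta$. For a class of i.i.d. inputs that contains the Gaussian one, the limiting user rate is strictly increasing in $\alpha$ at every SNR (Theorem 3, our main result). At finite block length we obtain exact monotonicity for independent circularly symmetric inputs when $\alpha^2\leq2/3$ (Theorem 2), and for i.i.d. Gaussian input at sufficiently high SNR (Theorem 4). Two counterexamples show that the conjecture does not hold for all inputs (Theorem 5).

Section II gives the model and the definitions. Section III states and discusses the theorems, and Section IV concludes. The longer proofs are in the appendices.

\section{Model and definition}

Logarithms are natural, and $\CN(\mu,v)$ denotes the proper complex Gaussian law. In (\ref{channel}) the input, the gains and the noise are mutually independent, the $Z_i$ are i.i.d. $\CN(0,1)$, and
\begin{equation}\label{GM}
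G_{i+1}=\alpha G_i+\sqrt{1-\alpha^2}\,W_{i+1},\qquad 0\leq\alpha\leq1,
\end{equation}
where $G_1,W_2,W_3,\ldots$ are i.i.d. $\CN(0,1)$. Other variances can be absorbed into the input. All inputs have finite power, and for an i.i.d. input the SNR is $\rho=E|X_1|^2$. We write
\[
q=\alpha^2=e^{-\tau},\qquad S_i=|G_i|^2,\qquad T_i=|Y_i|^2 .
\]
Let $\bm X,\bm Y,\bm G,\bm Z$ collect the first $N$ samples. The user information rate and the channel information rate of \cite{Yang} are
\[
R_N(\alpha)=\frac{I(\bm X;\bm Y)}{N},\qquad
Q_N(\alpha)=\frac{I(\bm G;\bm X,\bm Y)}{N}=\frac{h(\bm Y|\bm X)-h(\bm Z)}{N}.
\]
For an i.i.d. input, $h(\bm Y)$ and $h(\bm Y|\bm X)$ are subadditive in $N$. Hence the limits $R(\alpha)$ and $Q(\alpha)$ as $N\to\infty$ exist, and $Q\leq Q_N$. With $R_s=I(X_1;Y_1|G_1)$, the chain rule gives $R_N=R_s-Q_N+I(\bm G;\bm Y)/N$, so
\begin{equation}\label{coherent}
R_s-Q(\alpha)\leq R(\alpha)\leq R_s .
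\end{equation}

A nonnegative kernel $\nu$ is \emph{totally positive of order two} (TP$_2$) if $\nu(s,t)\nu(s',t')\geq\nu(s,t')\nu(s',t)$ whenever $s<s'$ and $t<t'$. A composition of TP$_2$ kernels is TP$_2$ \cite{Karlin}.

\head{Definition} A \emph{TP input} is an i.i.d. circularly symmetric input with $0<\rho<\infty$ for which the density $\nu(s,t)$ of $T_1$ at $t$, given $S_1=s$, is TP$_2$.

\bigskip
The Gaussian input is a TP input, since $\nu(s,t)=(1+\rho s)^{-1}e^{-t/(1+\rho s)}$. More generally, it suffices that $\log|X_1|$ be constant or have a log-concave density. Indeed, the kernel from $S_1$ to $|X_1|^2S_1$ is then a scaling or is TP$_2$. Given $|X_1|^2S_1=v$, the density of $T_1$ is $e^{-v-t}\sum_j v^jt^j/(j!)^2$, which is TP$_2$ by composition. This covers the uniform distributions on a circle, a disc or an annulus centered at zero, and the Gaussian truncated in amplitude.

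Our method is to vary one step of (\ref{GM}) at a time. In the rest of this section $0<\alpha<1$, and the $X_i$ are independent and circularly symmetric. Call two jointly proper $\CN(0,1)$ variables with correlation $\sqrt p$ a \emph{$p$-pair}, $0\leq p<1$. Let $M_p$ be their density relative to the product of their marginals. The corresponding density of their squared moduli is \cite{Kibble}
\begin{equation}\label{kibble}
L_p(s,t)=\frac{e^{-p(s+t)/(1-p)}}{1-p}\,I_0\!\left(\frac{2\sqrt{pst}}{1-p}\right)
=\sum_{j\geq0}p^j\ell_j(s)\ell_j(t).
\end{equation}
Here $I_0$, and later $I_1$, are modified Bessel functions, and the Laguerre polynomials $\ell_j$ are orthonormal for $e^{-s}ds$. The power series of $I_0$ shows that $L_p$ is TP$_2$.

Fix $1\leq n<N$ and cut the block into the left data $\mathcal L=(\bm X_L,\bm Y_L)$, with indices $1,\ldots,n$, and the right data $\mathcal R=(\bm X_R,\bm Y_R)$. Let $P_p$ be the law in which $\alpha$ is replaced by $\sqrt p$ in the step from $G_n$ to $G_{n+1}$ only. Expectation and mutual information under $P_p$ are written $E_p$ and $I^{(p)}$. The index is omitted for the true law $P_q$. The law of each half does not depend on $p$. Put
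\[
F=(T_1,\ldots,T_n),\qquad F'=(T_{n+1},\ldots,T_N).
\]

Given the input, the model is jointly Gaussian. Hence $G_n$ has the law $\CN(\sqrt r\,u,1-r)$ given $\mathcal L$, where $r\in[0,1)$ is a function of $\bm X_L$ and $u$ is $\CN(0,1)$ given $\bm X_L$. When $r=0$ we append an independent $u$ to $\mathcal L$. Define $r',u'$ in the same way from $G_{n+1}$ and $\mathcal R$. Estimating from the nearest sample alone gives
\begin{equation}\label{rlow}
r\geq\frac{|X_n|^2}{1+|X_n|^2},\qquad r'\geq\frac{|X_{n+1}|^2}{1+|X_{n+1}|^2}.
\end{equation}
We use two facts.

(F1) Given $(r,r',G_n,G_{n+1})$, the variables $u,u'$ are independent with laws $\CN(\sqrt r\,G_n,1-r)$ and $\CN(\sqrt{r'}G_{n+1},1-r')$. So under $P_p$ they form a $(prr')$-pair given $(r,r')$. Since $dP_p/dP_0=M_p(G_n,G_{n+1})$, the data $(\mathcal L,\mathcal R)$ are independent of $(G_n,G_{n+1})$ given $(r,u,r',u')$, and their density relative to $P_0$ is $M_{prr'}(u,u')$.

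(F2) Put $U=(r,|u|^2)$ and $U'=(r',|u'|^2)$. A common phase rotation of the left gains and noise rotates $u$ and fixes $(F,U)$, and likewise on the right. Averaging over these rotations shows that $(F,U,U',F')$ has density $L_{prr'}(|u|^2,|u'|^2)$ relative to $P_0$. Thus $F-U-U'-F'$ is a Markov chain, and the channels $U\to F$ and $U'\to F'$ do not depend on $p$.

Let $\Lambda(F,F')$ be the logarithm of the density of $(F,F')$ under $P_q$ relative to $P_0$. Define
\begin{equation}\label{defs}
k=qrr',\qquad \Gamma_n=E\frac{k}{1-k},\qquad \psi(p)=E_p\Lambda,\qquad D_n=q\,\psi'(q).
\end{equation}

Finally we record the regularity that is needed. By Jensen's inequality, the density $f$ of $\bm Y$ satisfies $0\leq-\log(\pi^Nf(\bm y))\leq|\bm y|^2+E|\bm X|^2$. Hence $|\Lambda|\leq C(1+\sum_iT_i)$. If each step has its own squared correlation $p_i\in(0,1)$, then the density of $\bm G$ and its derivatives in the $p_i$ are locally dominated by a multiple of one Gaussian density. So $h(\bm Y)$ is continuously differentiable in $(p_1,\ldots,p_{N-1})$, and we may differentiate under the integral. The same is true of $h(\bm Y|\bm X)$, which is an expected log-determinant. Since $f$ depends continuously on $\alpha$ and has a constant second moment, $R_N$ is continuous on all of $[0,1]$, and so is $Q_N$.

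\section{Results and Discussions}

\noindent\textbf{Theorem 1}: If the $X_i$ are independent and circularly symmetric, and $0<\alpha<1$, then
\begin{equation}\label{structure}
Nq\frac{dR_N}{dq}=\sum_{n=1}^{N-1}(\Gamma_n-D_n),\qquad
-Nq\frac{dQ_N}{dq}=\sum_{n=1}^{N-1}\Gamma_n .
\end{equation}

\pf By the chain rule it suffices to differentiate at one cut. Since $\bm X_L$ and $\bm X_R$ are independent,
\begin{equation}\label{split}
I^{(p)}(\bm X;\bm Y)=I(\bm X_L;\bm Y_L)+I(\bm X_R;\bm Y_R)
+I^{(p)}(\bm Y_L;\bm Y_R|\bm X)-I^{(p)}(\bm Y_L;\bm Y_R).
\end{equation}
By (F1), the third term equals $I^{(p)}(\mathcal L;\mathcal R)=-E\log(1-prr')$. It differs from $-h(\bm Y|\bm X)$ by a constant, and its derivative in $\log p$ at $p=q$ is $\Gamma_n$. The phases of the $Y_i$ are i.i.d. uniform and independent of $(F,F')$, so $I^{(p)}(\bm Y_L;\bm Y_R)=I^{(p)}(F;F')$. The difference $I^{(p)}(F;F')-\psi(p)$ is a relative entropy that vanishes at $p=q$, so its derivative there is zero. $\square$

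\bigskip
Thus $\Gamma_n$ is the channel information saved when one step becomes more coherent, and $D_n$ is the output entropy lost at the same time. Data processing compares the last two terms of (\ref{split}), but not their derivatives. The task is to show that $D_n$ is smaller than $\Gamma_n$.

\head{Theorem 2} If the $X_i$ are independent and circularly symmetric, and $0<\alpha<1$, then
\begin{equation}\label{fast}
|D_n|\leq\sqrt{\frac{q}{2(1-q)}}\;\Gamma_n .
\end{equation}
Consequently $R_N$ is non-decreasing on $0\leq\alpha\leq\sqrt{2/3}$, for every $N$ and all input powers.

\pf See Appendix I. $\square$

\bigskip
This bound is useless for slow fading. The next theorem covers the whole interval.

\head{Theorem 3} For every TP input, and in particular for the i.i.d. Gaussian input at every SNR, $R$ is strictly increasing on $[0,1]$. More precisely, for $0\leq\alpha<\beta\leq1$,
\begin{equation}\label{main}
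\frac1{10}\,[Q(\alpha)-Q(\beta)]\leq R(\beta)-R(\alpha)\leq Q(\alpha)-Q(\beta),
\end{equation}
and $Q(\alpha)-Q(\beta)\geq m^2(\beta^2-\alpha^2)$, where $m=E[|X_1|^2/(1+|X_1|^2)]>0$.

\pf See Appendix II. $\square$

\bigskip
The bounds of \cite{Yang} give $R(\beta)-R(\alpha)\geq Q(\alpha)-Q(\beta)-\Delta$. In (\ref{main}) the loss is a constant factor instead, so the bound stays positive however close $\alpha$ and $\beta$ are. The constant $1/10$ has not been optimized.

The proof has two steps. Total positivity bounds the derivative $D_n$ by the finite difference $\psi(\alpha)-\psi(\alpha^3)$. The change from $p=\alpha$ to $p=\alpha^3$ is exactly the effect of deleting one sample at the cut, and this finite difference can be bounded by data processing.

\head{Corollary} For every TP input the following hold.

(1) For all $N$ and $\alpha$, $\;R(\alpha)-N^{-1}\log(1+N\rho)\leq R_N(\alpha)\leq R(\alpha)$.

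(2) For each $\alpha_0<1$, $R_N$ is strictly increasing on $[0,\alpha_0]$ for all sufficiently large $N$.

\pf See Appendix II. $\square$

\bigskip
Part (1) places $R_N$ between two parallel strictly increasing functions whose distance, unlike $\Delta$, vanishes as $N$ grows. At high SNR, which is the regime of the asymptotic statement in \cite{Yang}, monotonicity is exact for a fixed $N$ as well.

\head{Theorem 4} There is an absolute constant $\rho_0$ with the following property. If the input is i.i.d. $\CN(0,\rho)$, $N\geq2$ and $\rho\geq\max(\rho_0,N^7)$, then $R_N$ is strictly increasing on $[0,1]$.

\pf See Appendix III. $\square$

\bigskip
All the inputs above are independent and circularly symmetric. Neither property alone guarantees that $R_N$ is monotonic.

\head{Theorem 5}

(1) Let $X_1,X_2$ be i.i.d. uniform on $\{0,\sqrt P\}$, and let $\alpha^2=1-P^{-3/4}$. Then $R_2(\alpha)>R_2(1)$ for all sufficiently large $P$.

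(2) For any $0\leq\alpha<\beta\leq1$ there are an input process and a constant $c>0$ such that $R_N(\alpha)\geq R_N(\beta)+c$ for every even $N$. The input is bounded, and its phases are i.i.d. uniform and independent of its amplitudes.

\pf See Appendix IV. $\square$

\bigskip
Both examples rest on diversity. Two adjacent pulses can be mistaken for silence when they fade together, and higher coherence makes this more likely.

\section{Conclusions}

On a Gauss--Markov Rayleigh channel without CSI, slower fading strictly increases the limiting user rate of the i.i.d. Gaussian input at every SNR, and the same is true of every TP input. The gain is between one tenth and all of the channel information saved. The conjecture of \cite{Yang} fails for general inputs. We have not settled the case of i.i.d. circularly symmetric inputs outside the TP class when $\alpha^2>2/3$, nor that of TP inputs at all finite $N$ and all SNRs. Monotonicity of the capacity, for which the input may change with $\alpha$, is also not decided by our results.

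\section*{Appendix I}

Fix the cut and write $\Gamma=\Gamma_n$. Let $w=(S_n+S_{n+1})/2$, and for real functions of $(g,g')\in\mathbb C^2$ let $\mathcal D=\operatorname{Re}\partial_{\bar g}\partial_{g'}$. By Gaussian integration by parts there are real polynomials $B_0,B_1$ in $G_n,G_{n+1}$ and their conjugates such that
\begin{equation}\label{Bj}
E[B_j\Phi(G_n,G_{n+1})]=\alpha E[w^j\mathcal D\Phi(G_n,G_{n+1})],\qquad j=0,1,
\end{equation}
for all smooth $\Phi$ whose derivatives grow at most polynomially. Taking $\Phi=1$ gives $EB_j=0$. Price's formula \cite{Price} states that
\begin{equation}\label{price}
p\,\frac{d}{dp}E_p\Phi=\sqrt p\,E_p\mathcal D\Phi .
\end{equation}
So $B_0$ is the derivative of $\log M_p$ in $\log p$ at $p=q$, and $D_n=E[B_0\Lambda]$. Theorem 2 therefore follows from Theorem 1 and the next lemma.

\head{Lemma 1} For independent circularly symmetric inputs,
\begin{equation}\label{var}
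\cosh\sqrt{2\Var\Lambda}\leq1+\frac{q\Gamma}{1+q},
\end{equation}
\begin{equation}\label{Bbounds}
|E[B_0\Lambda]|\leq\Gamma\sqrt{\frac{q}{2(1-q)}},\qquad
|E[B_1\Lambda]|\leq\Gamma\sqrt{\frac{5q}{1-q^2}} .
\end{equation}

\pf By (F2), $e^\Lambda=E_0[L_k(|u|^2,|u'|^2)\,|\,F,F']$. Jensen's inequality, (\ref{kibble}) and $k\leq q$ give
\[
Ee^{\Lambda}=E_0e^{2\Lambda}\leq E\frac1{1-k^2}\leq1+\frac{q\Gamma}{1+q}.
\]
Also $Ee^{-\Lambda}=1$. If $\tilde\Lambda$ is an independent copy of $\Lambda$, then $E\cosh(\Lambda-\tilde\Lambda)=Ee^\Lambda$. Since $\cosh\sqrt x$ is convex, (\ref{var}) follows. In particular $\Var\Lambda\leq q\Gamma/(1+q)$.

Let $\bar B_j=E[B_j|r,u,r',u']$. By (F1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
|E[B_j\Lambda]|^2=|E[\bar B_j\Lambda]|^2\leq E[\bar B_j^2]\,\Var\Lambda .
\end{equation}
To compute $\bar B_j$, condition on $(r,r')$ and put $a=\sqrt k$. For a real polynomial $\phi$, apply (\ref{Bj}) to $\Phi=E[\phi(u,u')|G_n,G_{n+1}]$. By (F1), $\mathcal D\Phi=\sqrt{rr'}\,E[\mathcal D\phi|G_n,G_{n+1}]$. Hence
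\[
E[\bar B_j\phi]=a\,E[\bar w_j\mathcal D\phi],\qquad \bar w_j=E[w^j|u,u'].
\]
The variables $u_\pm=(u\pm u')/\sqrt{2(1\pm a)}$ are independent $\CN(0,1)$. With $\mathcal A_\pm=\partial_{u_\pm}\partial_{\bar u_\pm}$ we have $2\mathcal D=\mathcal A_+/(1+a)-\mathcal A_-/(1-a)$. Polynomials are dense in the Gaussian $L^2$ space, so
\[
\bar B_j=\frac a2\left(\frac{\mathcal A_+^*\bar w_j}{1+a}-\frac{\mathcal A_-^*\bar w_j}{1-a}\right),
\]
where $*$ denotes the adjoint in that space.

For $j=0$, the variables $\mathcal A_\pm^*1=|u_\pm|^2-1$ are orthonormal. Thus $\|\bar B_0\|^2=k(1+k)/[2(1-k)^2]$.

For $j=1$, $\bar w_1$ is a constant plus a Hermitian form in $(u_+,u_-)$. Its mean is $1$ and its variance is at most $\Var w\leq1$. On the orthonormal complex Hermite polynomials of $u_\pm$, the operator $\mathcal A_\pm^*$ maps $H_{i,l}$ to $\sqrt{(i+1)(l+1)}\,H_{i+1,l+1}$. Only indices $i,l\leq1$ occur in $\bar w_1$, so $\|\mathcal A_\pm^*\bar w_1\|^2\leq1+4\Var\bar w_1\leq5$. The triangle inequality gives $\|\bar B_1\|^2\leq5k/(1-k)^2$.

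Averaging over $(r,r')$ and using $k\leq q$,
\[
E\bar B_0^2\leq\frac{(1+q)\Gamma}{2(1-q)},\qquad E\bar B_1^2\leq\frac{5\Gamma}{1-q}.
\]
Substitution in (\ref{CS}) proves (\ref{Bbounds}). $\square$

\section*{Appendix II}

Throughout this appendix the input is a TP input. Given $(G_n,G_{n+1})$, the vectors $F$ and $F'$ are independent, and their laws depend only on $S_n$ and on $S_{n+1}$, respectively. So the function
\[
\Phi(s,t)=E[\Lambda\,|\,S_n=s,S_{n+1}=t]
\]
satisfies $\psi(p)=E_p\Phi(S_n,S_{n+1})$ and $E[B_j\Lambda]=E[B_j\Phi]$. It grows at most linearly.

\head{Lemma 2} $\Phi$ is supermodular, that is, $\Phi(s,t)+\Phi(s',t')\geq\Phi(s,t')+\Phi(s',t)$ for $s<s'$ and $t<t'$.

\pf The $S_i$ form a reversible Markov chain, and the joint density of all $S_i$ and $T_i$ is
\[
\prod_{i=1}^Ne^{-s_i}\nu(s_i,t_i)\prod_{i=1}^{N-1}L_q(s_i,s_{i+1}).
\]
Each factor, and hence the product, satisfies $f(x\vee y)f(x\wedge y)\geq f(x)f(y)$, with coordinatewise maximum and minimum. This property passes to marginal densities \cite{KarlinRinott}, so it holds for the density of $(F,F')$. Terms that depend on $F$ alone or on $F'$ alone cancel in the next inequality, and we obtain
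\[
\Lambda(x,y)+\Lambda(x',y')\geq\Lambda(x,y')+\Lambda(x',y)\qquad\text{for }x\leq x',\ y\leq y'.
\]
A TP$_2$ transition kernel is stochastically increasing. Generate the chain outward from the cut, and then each $T_i$, by quantile transforms of independent uniform variables. This gives independent families $F(s)$ and $F'(t)$ with the required conditional laws, coordinatewise non-decreasing in $s$ and in $t$. Insert them in the last inequality and take expectations. $\square$

\bigskip
The sign of $D_n$ in the next lemma is a Gaussian comparison of Slepian's type \cite{Slepian}. The upper bound compares a heat kernel with its average over nearby times, in the spirit of parabolic Harnack inequalities \cite{LiYau}.

\head{Lemma 3} We have $D_n\geq0$. If $0<\tau\leq1/2$, then
\begin{equation}\label{harnack}
D_n\leq\frac{1.152}{\tau}\,[\psi(\alpha)-\psi(\alpha^3)]+0.025\,\Gamma_n .
\end{equation}

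\pf We show that $E[B_0\Phi]\geq0$ and, for $\tau\leq1/2$,
\begin{equation}\label{harnack2}
E[B_0\Phi]\leq\frac{1.152}{\tau}\,(E_\alpha\Phi-E_{\alpha^3}\Phi)+0.022\,\tau E[B_1\Phi].
\end{equation}
This suffices, because (\ref{Bbounds}) and $q/(1-q^2)\leq1/(2\tau)$ bound the last term by $0.022\sqrt{2.5\tau}\,\Gamma_n\leq0.025\,\Gamma_n$.

Averaging $\Phi$ over small positive shifts with a smooth weight preserves supermodularity and gives derivatives of at most linear growth. The averages converge to $\Phi$ almost everywhere, with domination. So we may assume that $\Phi$ is smooth and $\Phi_{st}\geq0$.

We have $\mathcal D[\Phi(|g|^2,|g'|^2)]=\operatorname{Re}(g\bar g')\,\Phi_{st}$. Integrating out the phases in (\ref{price}) and (\ref{Bj}) gives
\begin{equation}\label{Krep}
p\frac d{dp}E_p\Phi=\iint K_p\Phi_{st}\,ds\,dt,\qquad
E[B_j\Phi]=\iint\Big(\frac{s+t}2\Big)^jK_q\Phi_{st}\,ds\,dt,
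\end{equation}
where
\[
K_p(s,t)=\frac z2I_1(z)\,e^{-(s+t)/(1-p)},\qquad z=\frac{2\sqrt{pst}}{1-p}.
\]
Since $K_q\geq0$, we get $E[B_0\Phi]\geq0$. By (\ref{Krep}), inequality (\ref{harnack2}) follows from the pointwise bound
\begin{equation}\label{kernel}
1.152\int_{1/2}^{3/2}K_{q^v}(s,t)\,dv\geq K_q(s,t)\Big(1-0.022\,\tau\frac{s+t}2\Big),
\end{equation}
which we now prove.

Put $A=\tau/4\leq1/8$. From $I_1(z)=(z/\pi)\int_0^\pi e^{z\cos\theta}\sin^2\theta\,d\theta$ we obtain
\[
K_{q^v}=\frac{st\,e^{-(s+t)/2}}{2\pi}\int_0^\pi\kappa_\theta(v)\sin^2\theta\,d\theta,\qquad
\kappa_\theta(v)=\frac{\exp[-a_-\coth(Av)-a_+\tanh(Av)]}{\sinh^2(2Av)},
\]
where $a_\pm=(s+t\pm2\sqrt{st}\cos\theta)/4\in[0,(s+t)/2]$. Let $\langle\cdot\rangle$ denote the average over $v\in[1/2,3/2]$ with the probability density
\[
\omega(v)=\frac{A\sinh(Av)}{2\sinh A\,\sinh(A/2)} .
\]
This density is chosen so that $\langle\coth(Av)\rangle=\coth A$. Jensen's inequality therefore eliminates $a_-$:
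\begin{equation}\label{jensen}
-\log\int_{1/2}^{3/2}\frac{\kappa_\theta(v)}{\kappa_\theta(1)}\,dv
\leq\Big\langle2\log\frac{\sinh(2Av)}{\sinh(2A)}+\log\omega(v)\Big\rangle
+a_+\langle\tanh(Av)-\tanh A\rangle .
\end{equation}

The function $\sigma(x)=\log(\sinh x/x)$ has $\sigma(0)=0$ and $0\leq\sigma'(x)\leq x/3$. Since $\log(\omega(v)/v)=\sigma(Av)-\sigma(A)-\sigma(A/2)$ lies between $-A^2/6$ and $5A^2/24$,
\[
0.996\,v\leq\omega(v)\leq1.004\,v .
\]
By the same bound on $\sigma'$, the expression in the first bracket of (\ref{jensen}) is at most $3\log v+\frac32A^2(v^2-1)_+$. Elementary integration gives
\[
\int_1^{3/2}v\log v\,dv<0.14365,\qquad
\int_{1/2}^1v\log v\,dv<-0.10085,\qquad
\int_1^{3/2}v(v^2-1)\,dv=\frac{25}{64}.
\]
So the first bracket is at most
\[
3(1.004\cdot0.14365-0.996\cdot0.10085)+1.004\cdot\frac3{128}\cdot\frac{25}{64}<0.141<\log1.152 .
\]
Next, $\langle v-1\rangle\leq1/12+0.004/4<0.085$. By concavity of $\tanh$, the second bracket is at most $0.085A<0.022\,\tau$. Hence
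\[
1.152\int_{1/2}^{3/2}\kappa_\theta(v)\,dv\geq\kappa_\theta(1)\,e^{-0.022\,\tau(s+t)/2}.
\]
Use $e^{-x}\geq1-x$ and integrate over $\theta$ to obtain (\ref{kernel}). $\square$

\head{Lemma 4} If $0<\tau\leq1/2$, there are numbers $b_n\geq0$ with $\sum_nb_n\leq-\log(1-\alpha)$ such that
\[
\psi(\alpha)-\psi(\alpha^3)\leq0.701\,\tau\Gamma_n+b_n .
\]

\pf Let $\mathcal I(p)$ be the mutual information between the moduli of a $p$-pair. Let $\mathcal K(k)$ be the relative entropy of the law of the moduli of an $(\alpha k)$-pair with respect to that of a $k$-pair. Recall that $I^{(p)}(F;F')-\psi(p)$ is the relative entropy of the law of $(F,F')$ under $P_p$ with respect to its law under $P_q$. It is nonnegative at $p=\alpha$, and by (F2) it is at most $E\mathcal K(k)$ at $p=\alpha^3$. Therefore
\[
\psi(\alpha)-\psi(\alpha^3)\leq I^{(\alpha)}(F;F')-I^{(\alpha^3)}(F;F')+E\mathcal K(k).
\]

Now consider an extended model with the same right half, a left half of length $n+1$, and $p=\alpha$ at the cut. Denote its left output powers by $\tilde T_1,\ldots,\tilde T_{n+1}$. By stationarity, $(\tilde T_2^{n+1},U',F')$ has the law of $(F,U',F')$ under $P_\alpha$. Since $q\alpha=\alpha^3$, the triple $(\tilde T_1^n,U',F')$ has the law of $(F,U',F')$ under $P_{\alpha^3}$. As $I(\tilde T_2^{n+1};F')\leq I(\tilde T_1^{n+1};F')$, we obtain
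\begin{equation}\label{insert}
\psi(\alpha)-\psi(\alpha^3)\leq I(\tilde T_{n+1};F'|\tilde T_1^n)+E\mathcal K(k).
\end{equation}
By (F2) for the extended model and the chain rule,
\begin{align}
I(\tilde T_{n+1};F'|\tilde T_1^n)&\leq I(\tilde T_{n+1};U'|\tilde T_1^n)\notag\\
&=I^{(\alpha)}(F;U')-I^{(\alpha^3)}(F;U')+I(\tilde T_1;U'|\tilde T_2^{n+1}).\label{right}
\end{align}
Let $G'$ be the first gain of the right half. The last term is at most
\[
b_n:=I(\tilde T_1;G'|\tilde T_2^{n+1})=J_{n+1}-J_n,
\]
where $J_n$ is the information about $G'$ in the output powers of a left half of length $n$ when $p=\alpha$. Each $J_n$ is at most the information between the two gains at the cut, which is $-\log(1-\alpha)$. So the $b_n$ have the stated sum bound.

We next replace $F$ by $U$. The channel $u'\mapsto\alpha u'+\sqrt{1-q}\,\zeta$, with an independent $\zeta\sim\CN(0,1)$, induces a channel on $U'$. It turns the law of $(F,U,U')$ under $P_\alpha$ into its law under $P_{\alpha^3}$. Hence $I^{(\alpha)}(U;U'|F)\geq I^{(\alpha^3)}(U;U'|F)$. By (F2), $I^{(p)}(U;U'|F)=E\mathcal I(prr')-I^{(p)}(F;U')$. Thus
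\[
I^{(\alpha)}(F;U')-I^{(\alpha^3)}(F;U')\leq E[\mathcal I(k/\alpha)-\mathcal I(\alpha k)].
\]
In view of (\ref{insert}) and (\ref{right}), it remains to prove for each fixed $k\in[0,q]$ that
\begin{equation}\label{Omega}
\Omega:=\mathcal I(k/\alpha)-\mathcal I(\alpha k)+\mathcal K(k)\leq0.701\,\tau y,\qquad y=\frac k{1-k}.
\end{equation}

Let $V_1-V_2-V_3$ be a Gaussian Markov chain in which $(V_1,V_2)$ is a $q$-pair and $(V_2,V_3)$ is a $(k/\alpha)$-pair. Then $(V_1,V_3)$ is an $(\alpha k)$-pair, and
\[
\Omega=E\log\frac{L_{k/\alpha}(|V_2|^2,|V_3|^2)}{L_k(|V_1|^2,|V_3|^2)} .
\]
Given $(V_1,V_2)$, this expectation is the relative entropy between the laws of the moduli of $\CN(\sqrt{k/\alpha}\,|V_2|,1-k/\alpha)$ and $\CN(\sqrt k\,|V_1|,1-k)$. It is at most the relative entropy between these two Gaussian laws. So
\begin{equation}\label{rice}
\Omega\leq y\,E\big(\alpha^{-1/2}|V_2|-|V_1|\big)^2-x-\log(1-x),\qquad
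x=y\Big(\frac1\alpha-1\Big)\leq\frac\alpha{1+\alpha}\leq\frac12 .
\end{equation}
By convexity, $-x-\log(1-x)\leq(2\log2-1)x$.

For the first term, expand $\sqrt s=\sum_jc_j\ell_j(s)$, so that $\sum_jc_j^2=1$. The functions $\ell_j'/\sqrt j$, $j\geq1$, are orthonormal for $se^{-s}ds$. Integration by parts and Bessel's inequality give $\sum_jjc_j^2\leq\int_0^\infty(2\sqrt s)^{-2}se^{-s}ds=1/4$. By (\ref{kibble}) and $q^j\geq1-j(1-q)$,
\[
E|V_1||V_2|=\sum_jc_j^2q^j\geq\frac{3+q}4 .
\]
Substituting in (\ref{rice}) with $\alpha=e^{-\tau/2}$, we get $\Omega\leq y\,\chi(\tau)$, where
\[
\chi(\tau)=e^{\tau/2}+1-\tfrac32e^{\tau/4}-\tfrac12e^{-3\tau/4}+(2\log2-1)(e^{\tau/2}-1).
\]
Here $\chi(0)=0$ and $\chi'''>0$ on $[0,\infty)$, so $\chi(\tau)/\tau=\int_0^1\chi'(\tau v)\,dv$ is convex. Its value is $\log2$ at $\tau=0$ and $0.70075\ldots$ at $\tau=1/2$. This proves (\ref{Omega}). $\square$

\bigskip
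\noindent\textbf{Proof of Theorem 3}: If $\tau\geq1/2$, Theorem 2 gives $D_n\leq[2(e^{1/2}-1)]^{-1/2}\Gamma_n\leq0.9\,\Gamma_n$. If $0<\tau<1/2$, Lemmas 3 and 4 give
\[
D_n\leq(1.152\cdot0.701+0.025)\Gamma_n+\frac{1.152\,b_n}{\tau}\leq0.9\,\Gamma_n+\frac{1.152\,b_n}{\tau}.
\]
Also $D_n\geq0$. By Theorem 1, for $0<q<1$,
\begin{equation}\label{diff}
-\frac1{10}\frac{dQ_N}{dq}-\frac{\epsilon(q)}N\leq\frac{dR_N}{dq}\leq-\frac{dQ_N}{dq},
\end{equation}
where $\epsilon(q)=-1.152\log(1-\alpha)/(q\tau)$ for $\tau<1/2$ and $\epsilon(q)=0$ otherwise. The function $\epsilon$ does not depend on $N$ and is bounded on $(0,q_0]$ for each $q_0<1$. Moreover, $r$ and $r'$ are independent, so (\ref{rlow}) gives $\Gamma_n\geq Ek\geq qm^2$. Hence
\begin{equation}\label{Qslope}
-\frac{dQ_N}{dq}\geq\frac{N-1}N\,m^2 .
\end{equation}
Integrate (\ref{diff}) and (\ref{Qslope}) from $\alpha^2$ to $\beta^2$ and let $N\to\infty$. This proves the theorem for $\beta<1$.

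For every $N$, $\limsup_{\beta\to1}Q(\beta)\leq Q_N(1)\leq N^{-1}\log(1+N\rho)$. So $Q(\beta)\to0=Q(1)$, and (\ref{coherent}) gives $R(\beta)\to R_s=R(1)$. The case $\beta=1$ follows. $\square$

\bigskip
\noindent\textbf{Proof of the Corollary}: Part (2) follows from (\ref{diff}) and (\ref{Qslope}). For part (1), apply the identity (\ref{split}), which holds for all $\alpha\in[0,1]$, to halves of lengths $jN$ and $N$. The difference of its last two informations is nonnegative by data processing, and it is at most $I(G';\bm Y_R|\bm X_R)$. Given $\bm X_R$, the vector $\bm Y_R$ is $G'$ times a vector of norm at most $|\bm X_R|$, plus independent Gaussian noise whose covariance is at least the identity. Thus
\[
0\leq(j+1)NR_{(j+1)N}-jNR_{jN}-NR_N\leq E\log(1+|\bm X_R|^2)\leq\log(1+N\rho).
\]
Average over $j$ and pass to the limit. The inequality $R_N\leq R$ is the usual superadditivity bound, as in \cite[Lemma 1]{Eckford}. $\square$

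\section*{Appendix III}

By Theorem 1 it suffices to show that $D_n<\Gamma_n$ for all $n$ and $0<q<1$. If $\tau\geq0.41$, then $q<2/3$ and Theorem 2 applies. Assume $\tau<0.41$. Below, $o(1)$ refers to $\rho\to\infty$ and is uniform in $N$, $n$ and $q$.

With probability at least $1-2\rho^{-1/6}$, both $|X_n|^2$ and $|X_{n+1}|^2$ exceed $\rho^{5/6}$. On this event (\ref{rlow}) gives $rr'\geq1-2\rho^{-5/6}$. Hence
\begin{equation}\label{Glow}
\Gamma_n\geq(1-o(1))\,\frac{q}{1-q+2\rho^{-5/6}} .
\end{equation}

\emph{Case 1: $1-q\geq\rho^{-2/3}$.} Since $\tau/(e^\tau-1)>0.808$, (\ref{Glow}) gives $\tau\Gamma_n\geq0.8$ for large $\rho$. We bound the two terms of (\ref{insert}). Given its own gain, $\tilde T_{n+1}$ is independent of the other outputs. So the first term is at most
\[
I(G_1;Y_1)\leq\log(1+\rho)-E\log(1+\rho S_1)\leq\gamma<0.5773 .
\]
The middle expression is the $\Delta$ of \cite{Yang}. It is at most $\gamma$ because $\log(1+\rho e^x)$ is convex and $E\log S_1=-\gamma$.

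For the second term, $\mathcal K(k)$ is at most the relative entropy between the complex pairs. With $y=k/(1-k)$ and $x=y(1-\alpha)\leq1/2$, this gives
\[
\mathcal K(k)\leq y(1-\sqrt\alpha)^2+x-\log(1+x)
\leq y\Big[\frac{\tau^2}{16}+\Big(1-2\log\frac32\Big)\frac\tau2\Big]\leq0.121\,\tau y .
\]
Lemma 3 now yields
\[
D_n\leq\Big[1.152\Big(\frac{0.5773}{0.8}+0.121\Big)+0.025\Big]\Gamma_n<0.996\,\Gamma_n .
\]

\emph{Case 2: $1-q<\rho^{-2/3}$.} Here (\ref{Glow}) gives $\Gamma_n\geq\rho^{2/3}/2$ for large $\rho$. Given the gains, the variables $\eta_i=T_i/(1+\rho S_i)$ are i.i.d. exponential with mean one. The derivative in $\bar G_i$ of the log-likelihood of $T_i$ is $d_i(\eta_i-1)$, where $d_i=\rho G_i/(1+\rho S_i)$.

Write $G_i$ as $\alpha^{n-i}G_n$ for $i\leq n$, or as $\alpha^{i-n-1}G_{n+1}$ for $i>n$, plus a remainder. The remainders are independent of $(G_n,G_{n+1})$. Differentiating $E[\Lambda|G_n,G_{n+1}]$ with the remainders fixed, we obtain from (\ref{price})
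\[
D_n=\alpha E[\operatorname{Re}(\Xi\,\overline{\Xi'})\Lambda],\qquad
\Xi=\sum_{i\leq n}\alpha^{n-i}d_i(\eta_i-1),\qquad
\Xi'=\sum_{i>n}\alpha^{i-n-1}d_i(\eta_i-1).
\]
The product $\Xi\,\overline{\Xi'}$ has mean zero, and
\[
E|\Xi\,\Xi'|^2\leq N^2E|d_1|^4\leq N^2\int_0^\infty\frac{\rho^4s^2}{(1+\rho s)^4}\,ds=\frac{N^2\rho}3 .
\]
By (\ref{var}), $\sqrt{\Var\Lambda}\leq\log(2+\Gamma_n)$. Since $N\leq\rho^{1/7}$, the Cauchy--Schwarz inequality gives $D_n\leq\rho^{9/14}\log(2+\Gamma_n)$. As $9/14<2/3$, this is less than $\Gamma_n$ for large $\rho$. $\square$

\section*{Appendix IV}

\noindent(1) Label the four inputs $00,10,01,11$ and let $f_x$ be the output density for input $x$. Put $\lambda=(\log P)^2/(2P)$. Since $H(\bm X)$ is fixed, we compare the values of
\begin{equation}\label{equiv}
4H(\bm X|\bm Y)=\sum_x\int f_x\log\Big(1+\sum_{x'\neq x}\frac{f_{x'}}{f_x}\Big)
\end{equation}
as $P\to\infty$.

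First let $\alpha=1$. After a unitary change of coordinates, $f_x$ for $x\neq00$ differs from $f_{00}$ in one coordinate, which has variance $1+V$. Here $V=P,P,2P$ for the three values of $x$. The term of (\ref{equiv}) with index $x$ is at least
\[
\int f_x\Big(\log\frac{f_{00}}{f_x}\Big)_+
=\int_0^\infty\frac{e^{-t/(1+V)}}{1+V}\Big(\log(1+V)-\frac{Vt}{1+V}\Big)_+dt
=(1+o(1))\frac{(\log V)^2}{2V}.
\]
So $4H(\bm X|\bm Y)\geq(5/2+o(1))\lambda$.

Now let $\alpha^2=1-P^{-3/4}$. Put $\phi(a,b)=a\log(1+b/a)+b\log(1+a/b)$. Since $\log(1+\sum a_i)\leq\sum\log(1+a_i)$, (\ref{equiv}) is at most the sum of $\int\phi(f_x,f_{x'})$ over the six unordered pairs. The function $\phi$ is homogeneous of degree one and increasing in each argument, and $\phi(a,b)\leq C_\theta a^\theta b^{1-\theta}$ for $0<\theta<1$. Also $\phi(e^t,1)=t+O(1)$ for $t\geq0$. Hence, for $0<\varepsilon\leq1$,
\[
\Psi(\varepsilon):=\int_0^\infty\phi(e^{-t},\varepsilon)\,dt
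=\varepsilon\Big[\tfrac12(\log\varepsilon)^2+O(1+|\log\varepsilon|)\Big].
\]
We treat the pairs in turn.

The pairs $\{00,10\}$ and $\{00,01\}$ each contribute at most $\Psi(1/P)=(1+o(1))\lambda$.

For $\{10,11\}$, the output $Y_1$ has the same law under both inputs. Given $Y_1$, the output $Y_2$ is $\CN(0,1)$ or $\CN(\mu,v)$, where
\[
\mu=\frac{\alpha PY_1}{1+P},\qquad v=1+P-\frac{\alpha^2P^2}{1+P}=(1+o(1))P^{1/4}.
\]
The density of $\mu$ is at most $1/[\pi(1+P-v)]$. Integrating over $Y_2$ and $Y_2-\mu$, we find that this pair contributes at most
\[
\frac v{1+P-v}\int_0^\infty\Psi(e^{-t}/v)\,dt=(1+o(1))\frac{(\log v)^2}{2P}=\Big(\frac1{16}+o(1)\Big)\lambda .
\]
The same holds for $\{01,11\}$.

For $\{10,01\}$ take $\theta=1/2$. Since $\int\sqrt{f_{10}f_{01}}\leq4/P$, the contribution is $o(\lambda)$.

For $\{00,11\}$ take $\theta=1/10$. Since $f_{11}\leq1/(\pi^2Pv)$, the contribution is $O((Pv)^{-9/10})=O(P^{-9/8})=o(\lambda)$.

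In total $4H(\bm X|\bm Y)\leq(17/8+o(1))\lambda$. As $17/8<5/2$, part (1) follows.

\bigskip
\noindent(2) We use flash signaling \cite{Verdu}, with each flash lasting two symbols. Let $\varepsilon=e^{-P}$, and let the pairs $(X_{2j-1},X_{2j})$ be i.i.d. With probability $1-\varepsilon$ a pair is zero. With probability $\varepsilon$ both of its symbols have amplitude $\sqrt P$ and independent uniform phases.

Put $J=I(X_1,X_2;Y_1,Y_2|G_1,G_2)$. Independence of the pairs gives $2R_2\leq2R_N\leq J$ for even $N$. Also $J-2R_2\leq2Q_2\leq2\varepsilon\log(1+P)$. So it suffices to estimate $J$.

Fix $(G_1,G_2)$ and put $S=S_1+S_2$. The conditional information is at most the received energy $\varepsilon PS$. It is also at most $\varepsilon(P+1)+2\varepsilon\log(1+PS)$, which bounds the entropy of the on-off decision plus the information in the phases. For a lower bound, note that the output density is at most $\pi^{-2}(e^{-|\bm y|^2}+e^{-P})$. When the pair is on, the information density is therefore at least
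\[
\min(|\bm Y|^2,P)-|\bm Z|^2-\log2\geq P\min(S,1)-2\sqrt{PS}\,|\bm Z|-|\bm Z|^2-\log2 .
\]
When the pair is off, its mean is a relative entropy and is nonnegative. Averaging over the gains, we obtain
\begin{equation}\label{flash}
2R_N(\alpha)=\varepsilon P\,\big[E\min(S_1+S_2,1)+O(P^{-1/2})\big],
\end{equation}
uniformly in $\alpha\in[0,1]$ and even $N$.

The covariance of $(G_1,G_2)$ has eigenvalues $1\pm\alpha$. Hence $S_1+S_2$ has the law of $\Sigma(1+\alpha V)$, where $\Sigma$ has density $se^{-s}$ and $V$ is independent and uniform on $[-1,1]$. For fixed $s$, the function $\alpha\mapsto E\min(s(1+\alpha V),1)$ is even and concave, so it is non-increasing on $[0,1]$. Its derivative is negative when $s(1-\alpha)<1<s(1+\alpha)$. Thus $E\min(S_1+S_2,1)$ is strictly decreasing in $\alpha$. Given $\alpha<\beta$, a sufficiently large $P$ in (\ref{flash}) proves part (2). $\square$

\end{document}
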